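# Ordinal Pattern Frequencies Are Asymptotically Sufficient up to Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal patterns discard the amplitudes of a time series. We determine how much statistical information this costs when the increments form a centered linear process whose innovations have a bounded density and an exponential moment. Under short-range dependence with nonzero long-run variance, the pattern frequencies of all orders span exactly the orthogonal complement of the scale score. Consequently, against every change orthogonal to scale, ordinal CUSUM tests of large fixed order come arbitrarily close to the local power of likelihood-based tests. Under long-range dependence, the pattern of the whole sample retains a space of scores of codimension at most three, which includes the scores of all filter parameters.

## 1 Introduction

For distinct real numbers $\xi_0,\dots,\xi_r$, the ordinal pattern $\Pi(\xi_0,\dots,\xi_r)$ of order $r$ is the vector of their ranks. Since Bandt and Pompe (2002), the frequencies of these patterns in sliding windows have been widely used to summarize time series. A prominent example is the turning rate, the proportion of local extrema, which tracks sleep depth in EEG recordings (Bandt, 2023).

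Betken, Micali and Schmidt-Hieber (2025) proved central limit theorems for pattern frequencies when the increments of the series form a linear process. They derived a change point test from the turning rate, and proposed selecting the most relevant linear combination of patterns instead. This raises a basic question: how good can the best combination be, compared with a statistician who sees the actual values? One might expect a substantial loss. For an i.i.d. series, patterns say nothing about the marginal distribution.

The aim of this work is to answer this question. For short-range dependent linear increments with nonzero long-run variance, only the scale is lost. Every other first-order fluctuation of the data can be reproduced by pattern frequencies of a fixed order, up to an arbitrarily small multiple of $n^{-1/2}$. This covers the linear filter, the shape of the innovation density, and nonlinear departures from the model. The reason is that the path is recurrent, so that later observations serve as a ruler for earlier increments.

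Section 2 states the results for short- and long-range dependence. Section 3 applies them to change point detection, and Section 4 discusses their limitations. The proofs of the results in Section 2 are in the appendix.

### 1.1 Notation

All random variables are functions of an i.i.d. sequence $(Z_j)_{j\in\mathbb Z}$. The shift $T^t$ replaces each $Z_j$ by $Z_{j+t}$, and $\mathcal F_t=\sigma(Z_j:j\le t)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb P)$, and set
$$P_jV=\mathbb E[V|\mathcal F_j]-\mathbb E[V|\mathcal F_{j-1}],\qquad S_k(V)=\sum_{t=1}^k(T^tV-\mathbb EV).$$

## 2 Main theoretical results

Let $\xi_0=0$ and $\xi_t-\xi_{t-1}=X_t=\sum_{j\ge0}a_jZ_{t-j}$ for $t\in\mathbb Z$, with $a_0\ne0$. The following is assumed throughout.

**Assumption 1.** $Z_0$ has mean zero, variance one and a bounded density $f$, and $\mathbb Ee^{\eta|Z_0|}<\infty$ for some $\eta>0$.

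We consider two regimes and put $H=d+1/2$.

* **(SRD)** $\sum_j\sqrt j\,|a_j|<\infty$ and $A:=\sum_ja_j\neq0$. Here $d=0$.
* **(LRD)** $a_j\sim Aj^{d-1}$ with $A\ne0$ and $d\in(0,1/2)$, and $\sum_j|a_j-a_{j-1}|<\infty$.

These include causal invertible ARMA increments and FARIMA increments with $0<d<1/2$.

First-order asymptotics takes place in the space of martingale differences
$$\mathcal H=\{g\in L^2(\mathcal F_0):\mathbb E[g|\mathcal F_{-1}]=0\}.$$
It contains the one-step scores of regular models. If $\sum_j\|P_jV\|<\infty$, the *martingale part* of $V$ is $DV=\sum_jT^{-j}P_jV\in\mathcal H$. It satisfies
$$\langle DV,g\rangle=\sum_j\mathbb E[V\,T^jg],\qquad\langle DV,DV'\rangle=\sum_t\operatorname{Cov}(V,T^tV'),\tag{1}$$
$$\Big\|\max_{k\le n}|S_k(V)-S_k(DV)|\Big\|=o(\sqrt n).\tag{2}$$
Relation (2) is Hannan's approximation (Hannan, 1979; Dedecker, Merlevède and Volný, 2007). Thus $DV$ is the influence function of the sample mean of $V$.

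An *ordinal statistic of order $r$* is a real function $w$ of $\Pi(\xi_{-r},\dots,\xi_0)$. Then $S_n(w)/n$ is a linear combination of centered pattern frequencies, and $Dw$ exists by Lemma 1 below. Define
$$\mathcal O_r=\{Dw:w\text{ ordinal of order }r\},\qquad\mathcal O=\overline{\textstyle\bigcup_r\mathcal O_r}\subset\mathcal H.$$

A *scale score* is a function $\psi\in L^2(f)$ with
$$\mathbb E[Z_0h'(Z_0)]=\mathbb E[h(Z_0)\psi(Z_0)]\quad\text{for all polynomials }h.\tag{3}$$
It is unique if it exists, since polynomials are dense in $L^2(f)$. For an absolutely continuous density with finite Fisher information for scale, $\psi(z)=-1-zf'(z)/f(z)$. If no scale score exists, as for uniform innovations, we set $\psi=0$. We also write $\psi$ for $\psi(Z_0)\in\mathcal H$.

### 2.1 Asymptotic sufficiency of ordinal patterns

**Theorem 1 (Short-Range Dependence).** *Under (SRD),*
$$\mathcal O=\{g\in\mathcal H:\langle g,\psi\rangle=0\}.$$
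*In particular, for every $g\in\mathcal H$ orthogonal to $\psi$ and every $\varepsilon>0$, there is an ordinal statistic $w$ of finite order with*
$$\limsup_{n\to\infty}\frac1n\,\mathbb E\max_{k\le n}|S_k(g)-S_k(w)|^2\le\varepsilon.$$

Under long-range dependence, pattern frequencies in general converge only at the rate $n^{d-1/2}$ (Betken, Micali and Schmidt-Hieber, 2025). Nevertheless, the ordering still contains the $\sqrt n$-information. Let $\mathcal H_*$ be the closed span of

* all $g\in\mathcal H$ with $\mathbb E[g|Z_0]=0$, and
* all polynomials $h(Z_0)$ with $\mathbb Eh(Z_0)=\mathbb E[Z_0h'(Z_0)]=\mathbb Eh'(Z_0)=\mathbb E[Z_0h(Z_0)]=0$.

Only three linear constraints are imposed on the centered polynomials, so $\mathcal H_*$ has codimension at most three in $\mathcal H$.

**Theorem 2 (Long-Range Dependence).** *Under (LRD), for every $g\in\mathcal H_*$,*
$$\frac1n\,\mathbb E\max_{k\le n}\Big|S_k(g)-\mathbb E\big[S_k(g)\,\big|\,\Pi(\xi_0,\dots,\xi_n)\big]\Big|^2\longrightarrow0.$$

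**Example 1 (Filter parameters).** In a regular invertible model with $a_0$ and $f$ fixed, the score of a filter parameter has the form $g=-(f'/f)(Z_0)\sum_{k\ge1}c_kZ_{-k}$. For the FARIMA memory parameter, $c_k=1/k$. Since $\mathbb E[g|Z_0]=0$, both theorems cover these scores.

**Example 2 (The condition $A\neq0$).** Let $X_t=Z_t-Z_{t-1}$, so that the patterns are those of an i.i.d. sequence. Ranks are then independent of order statistics. Hence $\langle Dw,h(Z_0)\rangle=\mathbb E[w\sum_{j=-r}^0h(Z_j)]=0$ for every centered $h\in L^2(f)$, and $\mathcal O$ has infinite codimension.

### 2.2 Measuring increments by comparisons

Put $J_t(y)=\mathbf 1(y\le\xi_t)-\mathbf 1(y\le\xi_{t-1})$. Then $\int J_t(y)\,dy=X_t$, whereas $J_t(\xi_s)$ is ordinal. Let $B$ be the weak limit of $n^{-H}\xi_{\lfloor n\cdot\rfloor}$. It is a nonzero multiple of fractional Brownian motion with index $H$ (Davydov, 1970). Let $q_p$ be the density of $(B(1),\dots,B(p))$ at the origin.

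**Proposition 3.** *Under (SRD) or (LRD), for all integers $t_1,\dots,t_p$,*
$$\lim_{n\to\infty}n^{pH}\,\mathbb E\prod_{l=1}^pJ_{t_l}(\xi_{ln})=q_p\,\mathbb E[X_{t_1}\cdots X_{t_p}].$$
*Two such series have the same pattern probabilities of all orders if and only if their increment processes agree in law up to a positive factor.*

Bandt (2023) asked whether the order structure and the marginal law of the increments determine a process with stationary increments. Within the present class, the answer is therefore yes.

Identifiability does not imply efficiency, which requires control of errors summed over the whole sample. For this we use the following statistic. Let
$$Q=\sum_{i\in\{0,\dots,m\}^p}\alpha_iX_{-i_1}\cdots X_{-i_p}$$
be a homogeneous polynomial. Let $I_0<I_1<\dots<I_p$ be disjoint closed intervals of positive length in $(0,1]$. With $L=n^{1-H}$, define
$$\Phi_t(y)=\sum_i\alpha_i\prod_{l=1}^pJ_{t-i_l}(y_l),\qquad U_n=L^{-p}\sum_{t\in nI_0}\ \sum_{s_1\in nI_1}\cdots\sum_{s_p\in nI_p}\Phi_t(\xi_{s_1},\dots,\xi_{s_p}).\tag{4}$$
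For large $n$, $U_n$ is a function of $\Pi(\xi_0,\dots,\xi_n)$. Each factor of $Q$ is measured by counting the visits of the path during a separate time block, so no counting error is squared.

If $\mathbb EQ=0$, then $U_n$ turns out to have size $\sqrt n$. Under (SRD), $DU_n/n$ converges weakly, modulo multiples of $Z_0$, to a positive multiple of $DQ$. Weak convergence suffices because closed subspaces are weakly closed. An algebraic argument then shows that centered homogeneous polynomials generate everything except the scale score.

### 2.3 Some related works

Limit theorems for pattern frequencies were obtained by Sinn and Keller (2011), Schnurr and Dehling (2017) and Betken et al. (2021). The linear-increment setting, and the Lipschitz argument in our Lemma 1, come from Betken, Micali and Schmidt-Hieber (2025). Silbernagel, Ruiz Marín and Schnurr (2026) constructed a CUSUM test from the symbolic correlation integral. These works study the distribution of given statistics. We are not aware of an earlier determination of the information in all pattern frequencies together, even for the Gaussian random walk.

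For stationary ergodic series, patterns and the marginal law determine the process (Bandt and Shiha, 2007). Mateos Roig, Zunino and Olivares (2026) showed that patterns of three or four values of a random walk depend on the shape of the step distribution. Proposition 3 shows that all orders together determine this shape, and Theorem 1 shows that they do so efficiently.

Efficiency of ranks is classical in other settings. Hallin and Puri (1988) and Hallin and Werker (2003) use ranks of residuals, which require the numerical values of the series. Hoff, Niu and Wellner (2014) treat Gaussian copulas, and Baringhaus and Grübel (2026) study the efficiency of pattern-based independence tests. Betken and Wendler (2020) compare rank tests for level shifts in long-range dependent series.

The Fourier treatment of occupation sums goes back to the theory of local times; see Berman (1973) and, for linear processes, Jeganathan (2004). Definition (3) is a polynomial variant of the variational definition of scale information in Ruckdeschel and Rieder (2010).

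## 3 Applications to change point detection

Fix $\tau\in(0,1)$ and $0\neq g\in\mathcal H$. Consider alternatives $\mathbb P_n$ such that
$$\log\frac{d\mathbb P_n}{d\mathbb P}=\frac1{\sqrt n}\sum_{t=1}^n\big(\mathbf 1(t>n\tau)-(1-\tau)\big)T^tg-\frac{\tau(1-\tau)}2\|g\|^2+o_{\mathbb P}(1).\tag{5}$$
This is the usual expansion when a parameter with score $g$ jumps by $n^{-1/2}$ at time $n\tau$, while its time average equals its value under $\mathbb P$. Define the CUSUM process
$$C_n^V(u)=n^{-1/2}\Big(S_{\lfloor nu\rfloor}(V)-\frac{\lfloor nu\rfloor}nS_n(V)\Big).$$
A *CUSUM test* rejects for large values of $\sup_u|C_n^V(u)|/\|DV\|$, or of its self-normalized version (Shao and Zhang, 2010). Put $\operatorname{eff}(w)=\langle Dw,g\rangle/\|Dw\|$, with $0/0=0$.

**Corollary 4.** *Assume (5).*

*(i) Under (SRD), for every ordinal $w$ with $Dw\neq0$,*
$$C_n^w(u)/\|Dw\|\Longrightarrow\mathbb B(u)-\operatorname{eff}(w)\,(u\wedge\tau-u\tau)\quad\text{in }D[0,1]\text{ under }\mathbb P_n,$$
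*where $\mathbb B$ is a Brownian bridge. As $r\to\infty$,*
$$\max_{w\text{ of order }r}\operatorname{eff}(w)^2\ \uparrow\ \|g\|^2-\frac{\langle g,\psi\rangle^2}{\|\psi\|^2}.\tag{6}$$
*If $g\perp\psi$, the limiting power of the best ordinal CUSUM test of order $r$ tends to that of the CUSUM test based on the true score $g$. If $\tau$ is also known, ordinal tests approach the limiting power of the Neyman–Pearson test of $\mathbb P$ against $\mathbb P_n$.*

*(ii) Under (LRD), if $g\in\mathcal H_*$, there are tests depending only on $\Pi(\xi_0,\dots,\xi_n)$ that attain these two limiting powers.*

*Proof.* By (2) and the martingale functional central limit theorem, $C_n^w$ and the log-likelihood ratio are jointly asymptotically Gaussian under $\mathbb P$. Their covariance is $-\langle Dw,g\rangle(u\wedge\tau-u\tau)$. Le Cam's third lemma gives the stated limit. The same argument applies to $C_n^g$, with $\operatorname{eff}(w)$ replaced by $\|g\|$.

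The maximum in (6) is the squared norm of the projection of $g$ on $\mathcal O_r$, so (6) follows from Theorem 1. The limiting power is continuous in $\operatorname{eff}(w)$. By (5), the Neyman–Pearson test asymptotically rejects for large $-C_n^g(\tau)$. This proves (i). Part (ii) follows from Theorem 2 and contiguity. ∎

The right side of (6) is the efficient Fisher information of the fully observed series when the scale is a nuisance parameter.

**Example 3 (Turning rate).** For a Gaussian random walk, $\psi=Z_0^2-1$. The turning rate corresponds to $w=\mathbf 1(X_0X_{-1}<0)$, with $Dw=-\frac12\operatorname{sign}(Z_0Z_{-1})$. The efficiencies $\operatorname{eff}^2/\|g\|^2$ are as follows.

| Change in | Score $g$ | Turning rate | Best of order $r\to\infty$ |
|---|---|---|---|
| lag-one correlation | $Z_0Z_{-1}$ | $4/\pi^2$ | $1$ |
| lag-two correlation | $Z_0Z_{-2}$ | $0$ | $1$ |
| kurtosis | $Z_0^4-6Z_0^2+3$ | $0$ | $1$ |
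| volatility clustering | $(Z_0^2-1)(Z_{-1}^2-1)$ | $0$ | $1$ |

## 4 Discussion and outlook

Theorem 1 identifies the limit of what can be achieved by combining pattern frequencies. It gives no rate in $r$, because the proof uses weak compactness. The optimal weights depend on the null model and on the direction of the change, as the likelihood score does. We have not studied their estimation.

The exponential moment excludes heavy tails. Under long-range dependence we use the pattern of the whole sample, and we do not claim that $\mathcal H_*$ is maximal.

## References

Bandt, C. (2023). Statistics and modelling of order patterns in univariate time series. arXiv:2212.14386.

Bandt, C. and Pompe, B. (2002). Permutation entropy: a natural complexity measure for time series. *Phys. Rev. Lett.* 88.

Bandt, C. and Shiha, F. (2007). Order patterns in time series. *J. Time Ser. Anal.* 28.

Baringhaus, L. and Grübel, R. (2026). Efficiency of pattern-based independence test. arXiv:2605.12296.

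Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23.

Betken, A., Buchsteiner, J., Dehling, H., Münker, I., Schnurr, A. and Woerner, J. (2021). Ordinal patterns in long-range dependent time series. *Scand. J. Stat.* 48.

Betken, A., Micali, G. and Schmidt-Hieber, J. (2025). Ordinal patterns based change point detection. arXiv:2502.03099.

Betken, A. and Wendler, M. (2020). Rank-based change-point analysis for long-range dependent time series. arXiv:2004.06574.

Davydov, Y. A. (1970). The invariance principle for stationary processes. *Theory Probab. Appl.* 15.

Dedecker, J., Merlevède, F. and Volný, D. (2007). On the weak invariance principle for non-adapted sequences under projective criteria. *J. Theoret. Probab.* 20.

Hallin, M. and Puri, M. L. (1988). Optimal rank-based procedures for time series analysis. *Ann. Statist.* 16.

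Hallin, M. and Werker, B. (2003). Semi-parametric efficiency, distribution-freeness and invariance. *Bernoulli* 9.

Hannan, E. J. (1979). The central limit theorem for time series regression. *Stochastic Process. Appl.* 9.

Hoff, P., Niu, X. and Wellner, J. (2014). Information bounds for Gaussian copulas. *Bernoulli* 20.

Jeganathan, P. (2004). Convergence of functionals of sums of r.v.s to local times of fractional stable motions. *Ann. Probab.* 32.

Mateos Roig, A., Zunino, L. and Olivares, F. (2026). Unveiling amplitude distributions via the ordinal language of random walks. arXiv:2607.28266.

Ruckdeschel, P. and Rieder, H. (2010). Fisher information of scale. *Statist. Probab. Lett.* 80.

Schnurr, A. and Dehling, H. (2017). Testing for structural breaks via ordinal pattern dependence. *J. Amer. Statist. Assoc.* 112.

Shao, X. and Zhang, X. (2010). Testing for change points in time series. *J. Amer. Statist. Assoc.* 105.

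Silbernagel, A., Ruiz Marín, M. and Schnurr, A. (2026). The symbolic correlation integral: from functional limit theory to change-point detection. arXiv:2612.34557.

Sinn, M. and Keller, K. (2011). Estimation of ordinal pattern probabilities in Gaussian processes with stationary increments. *Comput. Statist. Data Anal.* 55.

# Appendix

Appendices A and B prove the two theorems. They use Proposition 5 (Appendix C), Lemma 2 (Appendix D) and the estimates in Appendix E.

**Notation.** The constants $c,C>0$ may change at each appearance, and $n$ is large. Put $a_k=0$ for $k<0$ and $b_k=\sum_{j\le k}a_j$. Then $\xi_t-\xi_s=\sum_j(b_{t-j}-b_{s-j})Z_j$. In both regimes,
$$|b_k|\asymp k^d\ \text{ for large }k,\qquad\sup_j|b_{j+k}-b_j|\le Ck^d\ \text{ for }k\ge1.\tag{7}$$
Let $Y_t=X_t$ under (SRD) and $Y_t=X_t-X_{t-1}$ under (LRD). In both cases, $Y$ has absolutely summable coefficients.

Let $\mu_r=\mathbb EZ_0^r$. An *elementary product* is $R=\prod_{j\in I}(Z_j^{r_j}-\mu_{r_j})$, with $r_j\geq 1$ and finite nonempty support $I$. Products with different supports are orthogonal, and $DR$ is the translate of $R$ whose support has maximum $0$. By Assumption 1, these translates span a dense subspace of $\mathcal H$. A polynomial in finitely many $Y_t$ equals its mean plus an absolutely summable combination of elementary products of bounded degree.

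We write $\varphi$ for the characteristic function of $Z_0$, and $\widehat G(\omega)=\int e^{\mathrm i\omega\cdot y}G(y)\,dy$. With $\lambda=\omega_1+\dots+\omega_p$, the kernel in (4) satisfies $\widehat\Phi_t(\omega)=e^{\mathrm i\lambda\xi_t}K_t(\omega)$, where
$$\begin{aligned}K_t(\omega)&=\sum_i\alpha_i\prod_l\frac{e^{\mathrm i\omega_l(\xi_{t-i_l}-\xi_t)}-e^{\mathrm i\omega_l(\xi_{t-i_l-1}-\xi_t)}}{\mathrm i\omega_l}\\&=\sum_i\alpha_i\prod_lX_{t-i_l}\int_0^1e^{\mathrm i\omega_l(\xi_{t-i_l}-\xi_t-vX_{t-i_l})}dv.\end{aligned}\tag{8}$$
In particular, $K_t(0)=T^tQ$.

For $t<s_1<\dots<s_p$ with all gaps of order $n$, write $\xi_s=(\xi_{s_l})_l$ and define $\theta_j=\theta_j(\omega)$ by
$$\theta\cdot Z=\sum_j\theta_jZ_j=-\sum_l\omega_l(\xi_{s_l}-\xi_t).$$
For a set $F$ of boundedly many indices, put $\Delta_F(\omega)=\prod_{j>t,\,j\notin F}|\varphi(\theta_j)|$. Lemma 6 shows that, for $r\geq 0$ and $x\ge0$,
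$$\int(1\wedge|\omega|)^r\Delta_F\,d\omega\le C_rn^{-(p+r)H},\qquad\int_{|\omega|>x}\Delta_F\,d\omega\le Cn^{-pH}e^{-c\min(n,\,n^{2H}x^2)}.\tag{9}$$
In particular, $\Delta_F$ is integrable. With $\mathcal G=\mathcal F_t\vee\sigma(Z_j:j\in F)$, Fourier inversion therefore gives
$$\mathbb E[\Phi_t(\xi_s)|\mathcal G]=(2\pi)^{-p}\int K_t(\omega)\,\mathbb E[e^{\mathrm i\theta\cdot Z}|\mathcal G]\,d\omega,\qquad\big|\mathbb E[e^{\mathrm i\theta\cdot Z}|\mathcal G]\big|=\Delta_F(\omega).\tag{10}$$

## A Proofs for short-range dependence

Let $V^{(j)}$ denote $V$ with $Z_j$ replaced by an independent copy $Z_j'$. Then $P_jV=\mathbb E[V-V^{(j)}|\mathcal F_j]$.

**Lemma 1.** *Under (SRD), $\sum_j\|P_jw\|<\infty$ for every ordinal statistic $w$.*

*Proof.* Let $s<t$ and $j<t$. Given all innovations except $Z_t$, the difference $\xi_t-\xi_s$ has a density bounded by $\sup f/|a_0|$. So resampling $Z_j$ changes its sign with conditional probability at most $C|b_{t-j}-b_{s-j}||Z_j-Z_j'|$. If $w$ has order $r$, summing over the pairs $(s,t)$ gives $\|P_jw\|\le C\sum_{i=0}^r|a_{-j-i}|$ for $j<-r$. ∎

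*Proof of Theorem 1.* The second assertion follows from the first by (2) and Doob's inequality. Since $DT=D$, the space $\mathcal O$ contains $DV$ for every function $V$ of $\Pi(\xi_0,\dots,\xi_n)$. It is also weakly closed.

Put $\beta_j=\sum_{t=1}^n|a_{t-j}|$. By (SRD),
$$\sum_{j\le-n}\beta_j\le n\sum_{k>n}|a_k|=o(\sqrt n).\tag{11}$$
For $\mathcal F_n$-measurable $V$, the Cauchy–Schwarz inequality gives
$$\|DV\|\le\sqrt{2n}\,\|V\|+\sum_{j\le-n}\|P_jV\|.\tag{12}$$

**Step 1: $Z_0\in\mathcal O$.** Let $V_n=n^{-1/2}\mathbf 1(\xi_n>\xi_0)$. The proof of Lemma 1 gives $\|P_jV_n\|\le Cn^{-1/2}\beta_j$ for $j\le-n$. By (11) and (12), $DV_n$ is bounded. Moreover, $\xi_n=AS_n(Z_0)+o_{\mathbb P}(\sqrt n)$. For $g\in\mathcal H$, the martingale central limit theorem and uniform integrability yield
$$\langle DV_n,g\rangle=\mathbb E\Big[\mathbf 1(\xi_n>0)\,n^{-1/2}\sum_{-n<j\le n}T^jg\Big]+o(1)\longrightarrow\frac{\operatorname{sign}A}{\sqrt{2\pi}}\langle Z_0,g\rangle.$$
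Thus $DV_n$ converges weakly to a nonzero multiple of $Z_0$.

**Step 2: $DU_n/n$ is bounded.** Let $Q$ be a homogeneous polynomial in the increments with $\mathbb EQ=0$. Write
$$U_n/n=n^{-p-1}\sum_{t,s}V_{t,s},\qquad V_{t,s}=n^{p/2}\Phi_t(\xi_s).$$
Proposition 5 gives $\|U_n\|\le C\sqrt n$. By (12), it suffices to show that
$$\sum_{j\le-n}\|P_jV_{t,s}\|\to0\quad\text{uniformly in }(t,s).\tag{13}$$

Use (10) with $F=\emptyset$. The random part of the integrand is $K_t(\omega)\exp(\mathrm i\sum_{k\le t}\theta_kZ_k)$. Each factor in the first line of (8) is bounded by $|X_{t-i_l}|\wedge(2/|\omega_l|)$. It is also Lipschitz in $X_{t-m},\dots,X_t$, uniformly in $\omega_l$. Furthermore, $|\theta_j|\le C|\omega|\beta_j$. Hence resampling $Z_j$ changes the random part, in $L^2$, by at most
$$C\sum_{i=0}^m|a_{t-i-j}|+C(1\wedge|\omega|)\beta_j.$$
By (9), $\|P_jV_{t,s}\|\le C\sum_{i=0}^m|a_{t-i-j}|+Cn^{-1/2}\beta_j$. Now (13) follows from (11).

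**Step 3: the weak limit.** Let $g\in\mathcal H$ be a polynomial in finitely many innovations with $\langle g,Z_0\rangle=0$. Then $g$ is orthogonal to the constants and to every $Z_k$. By (10),
$$\mathbb E[V_{t,s}T^jg]=n^{p/2}(2\pi)^{-p}\int\mathbb E\big[K_t(\omega)\,T^jg\,e^{\mathrm i\theta\cdot Z}\big]\,d\omega.\tag{14}$$
By (9), the region $|\omega|>1$ contributes an exponentially small amount.

For $|\omega|\le1$, expand $K_t$ to second order in $\omega$. The coefficients are polynomials in the increments, and we expand them into constants and elementary products. Recall that $\sup_k|\theta_k|\le C|\omega|$. Below, $F$ is the set of indices on which $T^jg$ and the elementary product in question depend. There are four kinds of terms.

1. The Taylor remainder is $\mathcal F_t$-measurable and has norm $O(|\omega|^3)$. It contributes $O(|\omega|^3\Delta_F)$ to the integrand.
2. Constants occur only with a factor $O(|\omega|)$, since $\mathbb EQ=0$. Integrating over the innovations in $T^jg$ gives a factor $O(|\omega|^2)$. The contribution is $O(|\omega|^3\Delta_F)$.
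3. Suppose that an elementary product $R$ shares no index with $T^jg$. Then the expectation factorizes, $R$ gives $O(|\omega|)$, and $T^jg$ gives $O(|\omega|^2)$. The contribution is again $O(|\omega|^3\Delta_F)$.
4. For each $R$, only boundedly many $j$ remain. For these,
$$\mathbb E[R\,T^jg\,e^{\mathrm i\theta\cdot Z}]=\mathbb E[R\,T^jg]\,\mathbb Ee^{\mathrm i\theta\cdot Z}+O(|\omega|\Delta_F).$$

By (9), the first three kinds contribute $O(n^{-3/2})$ to (14) for each $j$. In the fourth kind, the errors and the terms of positive order in $\omega$ contribute $O(n^{-1/2})$ in total. Therefore
$$\sum_{-n<j\le n}\mathbb E[V_{t,s}T^jg]=q_{t,s}\sum_{-n<j\le n}\mathbb E[T^tQ\,T^jg]+O(n^{-1/2}),$$
where $q_{t,s}=n^{p/2}(2\pi)^{-p}\int\mathbb Ee^{\mathrm i\theta\cdot Z}d\omega$. The sum on the right tends to $\langle DQ,g\rangle$, uniformly in $t$.

By (9), the numbers $q_{t,s}$ are bounded. If $(t,s)/n\to(u_0,\dots,u_p)$, then (9) and the central limit theorem show that they converge to the density of $(B(u_l)-B(u_0))_{l=1}^p$ at zero. Together with (13), this gives
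$$\langle DU_n/n,g\rangle\to c_*\langle DQ,g\rangle,$$
with $c_*>0$ independent of $g$. The admitted $g$ are dense in the orthogonal complement of $Z_0$. By Step 2, $DU_n/n$ has a weak limit point, and it lies in $c_*DQ+\mathbb RZ_0$. By Step 1, $DQ\in\mathcal O$.

**Step 4: $\mathcal O^\perp\subset\mathbb R\psi$.** Let $g\perp\mathcal O$. By Step 3 and Lemma 2, $g$ is a function of $Z_0$ and is orthogonal to each polynomial
$$h_k(z)=z^k-\mu_k-\tfrac12k\mu_k(z^2-1),\qquad k\ge1.\tag{15}$$
Thus $\mathbb E[gZ_0^k]=\gamma k\mu_k$ for all $k$, where $\gamma=\frac12\mathbb E[gZ_0^2]$. If $\gamma=0$, then $g=0$. Otherwise $g/\gamma$ satisfies (3).

**Step 5: $\psi\perp\mathcal O$.** Assume that a scale score exists. By analytic continuation, (3) holds for $h(z)=e^{\mathrm ixz}$, $x\in\mathbb R$. For a function $G$, write $G_v(z)=e^{-v}G(e^{-v}z)$. Comparing Fourier transforms gives $f_v-f=\int_0^v(\psi f)_{v'}dv'$. So $v\mapsto f_v$ is differentiable in $L^1$ at $0$, with derivative $\psi f$.

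Let $w$ be ordinal of order $r$, and let $N>r$. Obtain $w_v$ from $w$ by multiplying $Z_{-N},\dots,Z_0$ by $e^v$. Then
$$\frac d{dv}\mathbb Ew_v\Big|_{v=0}=\sum_{j=-N}^0\mathbb E[w\,\psi(Z_j)].$$
By scale invariance, $w_v$ also arises by multiplying all $Z_j$ with $j<-N$ by $e^{-v}$. The density bound in the proof of Lemma 1 gives $|\mathbb Ew_v-\mathbb Ew|\le C|v|\sum_{k>N-r}|a_k|$ for $|v|\le1$. Letting $N\to\infty$ yields $\langle Dw,\psi\rangle=0$. ∎

## B Proofs for long-range dependence

*Proof of Theorem 2.* Let $Q$ be a homogeneous polynomial in the $Y_t$ with $\mathbb EQ=0$, $\langle DQ,Z_0\rangle=0$ and $DQ\ne0$. Put $B_n(u)=n^{-H}\xi_{\lfloor nu\rfloor}$ and $W_n(u)=n^{-1/2}S_{\lfloor nu\rfloor}(Q)$.

**Step 1: the limit of $U_n$.** The normalized two-sided partial sums of $Z_0$ and $DQ$ converge to uncorrelated, hence independent, Brownian motions. The kernel $x\mapsto n^{-d}(b_{\lfloor nu\rfloor-\lceil nx\rceil}-b_{-\lceil nx\rceil})$ converges in $L^2(\mathbb R)$. So $B_n(u)$ can be approximated in $L^2$ by fixed linear combinations of increments of the first partial sum process. By (2), $(B_n,W_n)\Rightarrow(B,W)$, where $W$ is a Brownian motion with variance parameter $\|DQ\|^2$, independent of $B$.

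The process $B$ has a jointly continuous local time (Berman, 1973). Denote its value over a time interval $I$ by $\ell(I,x)$. For $\mathbf I=(I_0,\dots,I_p)$, we claim that
$$\frac{U_n}{\sqrt n}\Longrightarrow M_{\mathbf I}:=\int_0^1F_{\mathbf I}\,dW,\qquad F_{\mathbf I}(u)=\mathbf 1(u\in I_0)\prod_{l=1}^p\ell(I_l,B(u)),\tag{16}$$
jointly with $W_n$ and jointly over finitely many $\mathbf I$.

By Proposition 5(ii), we may replace $U_n$ by $U_n^\delta$ and let $\delta\to0$ at the end. Split $nI_0$ into $2^k$ blocks by repeated halving. Let $\Sigma_k$ be the sum (17) with $\xi_t$ frozen at the left endpoint of each block. The weight in (17) is Lipschitz in $n^{-H}\xi_t$, with a deterministic constant $C_\delta$. Lemma 4 with $\lambda=0$ and the bound $\|\xi_t-\xi_s\|\le C|t-s|^H$ give
$$\mathbb E|\Sigma_{k+1}-\Sigma_k|\le C_\delta\,2^k(n2^{-k})^{1/2}2^{-kH}=C_\delta\sqrt n\,2^{-kd}.$$
Once all blocks have at most one element, $\Sigma_k=U_n^\delta$. Hence $\mathbb E|U_n^\delta-\Sigma_k|\le C_\delta\sqrt n\,2^{-kd}$.

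For fixed $k$, the continuous mapping theorem shows that $\Sigma_k/\sqrt n$ converges to a Riemann sum for the integral in (16), with each local time convolved with $\gamma_\delta$. Letting $k\to\infty$ and then $\delta\to0$ proves (16), by the Wiener isometry conditionally on $B$.

**Step 2: the $M_{\mathbf I}$ determine $W$.** Let $\mathcal M$ be the completed $\sigma$-field generated by the $M_{\mathbf I}$ with rational endpoints. Varying $I_0$ and taking quadratic variations shows that each nonnegative function $F_{\mathbf I}$ is $\mathcal M$-measurable.

For each $x$, the measure $\ell(du,x)$ has no atoms. It therefore gives no mass to $\{u:\ell((u,1],x)=0\}$. By the occupation formula, $\ell((u,1],B(u))>0$ for Lebesgue-almost every $u$. For such $u$, the interval $(u,1]$ contains $p$ disjoint closed rational intervals, each with positive local time at $B(u)$. Since $I_0$ can be any rational interval to their left, the $F_{\mathbf I}$ almost surely span a dense subspace of $L^2[0,1]$.

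Fix $v\in[0,1]$ and enumerate the finite rational combinations of the $F_{\mathbf I}$. Choose the first one within $1/k$ of $\mathbf 1_{[0,v]}$. This choice is measurable with respect to both $\mathcal M$ and $B$. The corresponding combination of the $M_{\mathbf I}$ converges to $W(v)$ in $L^2$ as $k\to\infty$, by the conditional isometry. So $W(v)$ is $\mathcal M$-measurable.

**Step 3: conclusion.** By Step 2, $W(v)$ can be approximated in $L^2$ by bounded continuous functions of finitely many $M_{\mathbf I}$. Apply the same functions to the ordinal quantities $U_n/\sqrt n$. By (16), (2) and the uniform integrability of $W_n(v)^2$, the element $g=DQ$ satisfies
$$\big\|S_{\lfloor nv\rfloor}(g)-\mathbb E[S_{\lfloor nv\rfloor}(g)|\Pi(\xi_0,\dots,\xi_n)]\big\|=o(\sqrt n)\quad\text{for every }v.$$
The $g\in\mathcal H$ with this property form a closed subspace. By Lemma 2, it contains $\mathcal H_*$.

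It remains to pass to the maximum over $k$. Round $k$ down to a grid of mesh $n/N$, obtaining $[k]$. For bounded $g$, the Doob and Burkholder inequalities give $\mathbb E\max_k|S_k(g)-S_{[k]}(g)|^4\le Cn^2/N$. By approximation and Doob's inequality, every $g\in\mathcal H$ satisfies
$$\lim_{N\to\infty}\limsup_{n\to\infty}n^{-1}\mathbb E\max_k|S_k(g)-S_{[k]}(g)|^2=0.$$
Jensen's inequality transfers this to the conditional expectations, which completes the proof. ∎

## C The counting statistic

We use the functions
$$\mathcal E_k(x)=\exp\big(-ck\min(1,k^{2d}x^2)\big),\qquad\kappa(x)=1+\min(n,|x|^{-1/H}),$$
where the constant in $\mathcal E_k$ may decrease from line to line. Elementary summation gives $\sum_{0\le k\le Cn}\mathcal E_k(x)\le C\kappa(x)$ and $\int_{-\rho}^\rho\kappa\le C_\rho L$.

Let $\gamma_\delta$ be the $\mathcal N(0,\delta^2)$ density, and define
$$U_n^\delta=\sum_{t\in nI_0}T^tQ\,\prod_{l=1}^p\frac1n\sum_{s\in nI_l}\gamma_\delta\big(n^{-H}(\xi_s-\xi_t)\big).\tag{17}$$

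**Proposition 5.** *Let $Q$ be a homogeneous polynomial in the $Y_t$ with $\mathbb EQ=0$.*

*(i) Under (SRD) or (LRD), $\mathbb EU_n^2\le Cn$.*

*(ii) Under (LRD), $\lim_{\delta\to0}\limsup_nn^{-1}\mathbb E(U_n-U_n^\delta)^2=0$.*

*Proof.* Put $\Phi=\sum_{t\in nI_0}\Phi_t$. Apply Lemma 5 to the block $nI_p$, then for each fixed $\omega_p$ to $nI_{p-1}$, and so on. This gives
$$\mathbb EU_n^2\le C\int\mathbb E|\widehat\Phi|^2\,d\nu,\qquad\nu(d\omega)=L^{-p}\prod_l\kappa(\omega_l)\,d\omega.\tag{18}$$
Fix $\rho\ge2$ and split the integral at the cube $\mathcal K=[-\rho,\rho]^p$.

*Low frequencies.* Write
$$\widehat\Phi(\omega)=\sum_te^{\mathrm i\lambda\xi_t}T^tQ+\sum_te^{\mathrm i\lambda\xi_t}(K_t(\omega)-K_t(0))=:G_1+G_2.$$
Lemma 4 gives $\mathbb E|G_1|^2\le Cn$, and $\nu(\mathcal K)\le C_\rho$.

By the second line of (8), $K_t(\omega)-K_t(0)$ is a mixture, of total mass $O(|\omega|)$, of monomials in $X_{t-m},\dots,X_t$ multiplied by $e^{\mathrm i\Lambda}$. Here $\Lambda$ is a real linear form in the innovations with norm at most $C_\rho$. So Lemma 3 gives $\mathbb E|G_2|^2\le C_\rho n|\omega|^2\kappa(\lambda)$.

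On $\mathcal K$ we have $\omega_1^2\kappa(\omega_1)\le C_\rho|\omega_1|^{2-1/H}$. By symmetry in the coordinates,
$$\int_{\mathcal K}\mathbb E|G_2|^2d\nu\le C_\rho n\int_{\mathcal K}|\omega_1|^{2-1/H}\,L^{-p}\kappa(\lambda)\prod_{l\ge2}\kappa(\omega_l)\,d\omega.\tag{19}$$
In the coordinates $(\lambda,\omega_2,\dots,\omega_p)$, the measure $L^{-p}\kappa(\lambda)\prod_{l\ge2}\kappa(\omega_l)\,d\omega$ on $\mathcal K$ has bounded mass and concentrates at the origin. Hence (19) is $O(n)$ if $H=1/2$, and $o(n)$ if $H>1/2$.

*High frequencies.* It suffices to treat $|\omega_1|>\rho$, where $\kappa(\omega_1)\le2$. There $\widehat\Phi$ is a finite sum of terms $\omega_1^{-1}\sum_t\zeta_te^{\mathrm i\omega_1\xi_{t-i}}$ with $0\le i\le m+1$. The coefficients $\zeta_t$ do not depend on $\omega_1$, and
$$|\zeta_t|\le C\,\Gamma_t\prod_{l\ge2}(1+|\omega_l|)^{-1},\qquad\Gamma_t=\Big(1+\sum_{k=0}^mX_{t-k}^2\Big)^p.$$
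Majorizing the indicator of $[v,v+1]$ by a Gaussian function gives
$$\int_v^{v+1}\Big|\sum_t\zeta_te^{\mathrm ix\xi_{t-i}}\Big|^2dx\le C\sum_{s,t}|\zeta_s\zeta_t|\,e^{-(\xi_{t-i}-\xi_{s-i})^2/2}.$$
By Fourier inversion and Lemma 3,
$$\mathbb E\big[\Gamma_s\Gamma_te^{-(\xi_{t-i}-\xi_{s-i})^2/2}\big]\le C\int e^{-x^2/2}\mathcal E_{|t-s|}(x)\,dx\le C(1+|t-s|)^{-H}.$$
The sum over $s,t$ is at most $CnL$. Each of the other $p-1$ coordinates contributes $\int(1+|x|)^{-2}\kappa(x)\,dx\le CL$. Summing $v^{-2}$ over unit intervals, we obtain
$$\int_{\mathcal K^c}\mathbb E|\widehat\Phi|^2d\nu\le Cn/\rho,\tag{20}$$
with $C$ independent of $\rho$. This proves (i).

For (ii), note that $U_n^\delta$ arises from (4) by replacing $\Phi$ with the function whose Fourier transform is $e^{-\delta^2n^{2H}|\omega|^2/2}G_1$. Apply (18) to the difference. Outside $\mathcal K$, the integral is at most $Cn/\rho+o(n)$ by (20). Inside $\mathcal K$, the term $G_2$ contributes $o(n)$.

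The remaining part is at most $Cn\int_{\mathcal K}(1-e^{-\delta^2n^{2H}|\omega|^2/2})^2d\nu$. Splitting at $|\omega|=Nn^{-H}$ bounds it by
$$C_\rho n\big((\delta N)^4+N^{1-1/H}+L^{-1}\big).$$
Let $n\to\infty$, $\delta\to0$, $N\to\infty$ and $\rho\to\infty$, in this order. ∎

*Proof of Proposition 3.* Let $t=\max_lt_l$ and $s_l=ln$, and choose the monomial $Q$ with $T^tQ=\prod_lX_{t_l}$. By (10),
$$n^{pH}\mathbb E\Phi_t(\xi_s)=(2\pi)^{-p}\int\mathbb E\Big[K_t(n^{-H}x)\,e^{-\mathrm i\sum_lx_l(\xi_{ln}-\xi_t)/n^H}\Big]dx.$$
Here $K_t(n^{-H}x)\to T^tQ$ in $L^1$. The variable $T^tQ$ can be approximated by functions of finitely many innovations, whose contribution to the exponent vanishes. So the integrand converges boundedly to $\mathbb EQ\cdot\mathbb Ee^{-\mathrm i\sum_lx_lB(l)}$. The tails of the integral are uniformly small by (9). This proves the formula.

The case $p=2$, $t_1=t_2$ shows that the pattern probabilities determine $H$. With $\sigma^2=\operatorname{Var}B(1)$, the number $\sigma^pq_p$ depends only on $p$ and $H$. Hence the pattern probabilities determine all mixed moments of $X/\sigma$. By Assumption 1, the $X_t$ have an exponential moment, so these moments determine the law. The converse is clear. ∎

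## D Homogeneous polynomials

Call a homogeneous polynomial $Q$ in finitely many $Y_t$ *admissible* if $\mathbb EQ=0$ and, under (LRD), also $\langle DQ,Z_0\rangle=0$.

**Lemma 2.** *Let $g\in\mathcal H$ be orthogonal to $DQ$ for all admissible $Q$. Then $g$ is a function of $Z_0$. Moreover, $g\perp h(Z_0)$ for every polynomial $h$ with $\mathbb Eh(Z_0)=\mathbb E[Z_0h'(Z_0)]=0$ and, under (LRD), also $\mathbb Eh'(Z_0)=\mathbb E[Z_0h(Z_0)]=0$.*

*Proof.* **Step 1: from $Y$ to $Z$.** The transfer function $\widehat c$ of $Y$ is continuous. It is nonzero almost everywhere, being the boundary value of a nonzero bounded analytic function. Put $\iota=\mathbf 1(\widehat c(0)\ne0)$, so $\iota=1$ under (SRD) and $\iota=0$ under (LRD).

Apply to $Y$ a finite real filter whose transfer function is uniformly within $1/k$ of $\overline{\widehat c}/(|\widehat c|^2+1/k)$. Call the result $Z^{[k]}$. Its filter $u^{[k]}$ with respect to $Z$ is summable. The transfer functions of the $u^{[k]}$ are uniformly bounded and converge pointwise to $\mathbf 1(\widehat c\neq0)$. In particular, $u^{[k]}$ converges in $\ell^2$ to the identity filter, so $\mathbb EQ(Z^{[k]})\to\mathbb EQ(Z)$ for every polynomial $Q$.

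With $\partial=\sum_j\partial/\partial Z_j$, we claim that
$$DQ(Z^{[k]})\longrightarrow DQ(Z)-(1-\iota)\,\mathbb E[\partial Q(Z)]\,Z_0\quad\text{weakly.}\tag{21}$$
It suffices to treat a monomial $V=Q(Z^{[k]})$. Let $V'$ be either $V$ or a fixed monomial in $Z$. The covariance of $V$ and $T^tV'$ is a sum of products of cumulants. The sum runs over those partitions of all the factors that have at least one *mixed* block, meaning a block with factors from both sides.

The cumulant of a mixed block is a constant times $\sum_jv_jv'_{j-t}$, where $v$ and $v'$ are the pointwise products of the filters on the two sides. Either $v$ is a single translate of the filter, or it converges in $\ell^1$. In both cases its Fourier transform converges boundedly almost everywhere. So the cumulant, as a function of $t$, converges in $\ell^2$ to its value for $Z$.

Consequently, partitions with at least two mixed blocks converge after summation over $t$. If there is exactly one mixed block, summation gives the factor $(\sum_jv_j)(\sum_jv'_j)$, which is bounded. Taking $V'=V$ in (1) shows that $\|DV\|$ is bounded.

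For fixed $V'$, this factor converges to its value for $Z$, unless $v$ is a single filter. In that case the limit is multiplied by $\iota$. For $Z$ itself, these exceptional partitions sum to $\mathbb E[\partial Q]\langle Z_0,DV'\rangle$. This proves (21).

Now consider homogeneous polynomials in $Y$ of a fixed degree. By hypothesis, the functional $Q\mapsto\langle DQ,g\rangle$ is a linear combination of $Q\mapsto\mathbb EQ$ and, under (LRD), $Q\mapsto\langle DQ,Z_0\rangle$. We pass to the limit in this identity with (21).

For a polynomial $Q$ in $Z$, write $h_Q(Z_0)=\mathbb E[DQ|Z_0]$. This collects the elementary products in $Q$ with one-point support. We have $\mathbb E\partial Q=\mathbb Eh_Q'(Z_0)$ and $\langle DQ,Z_0\rangle=\mathbb E[Z_0h_Q(Z_0)]$. The limit therefore gives the following.

> $(*)$ If $Q$ is a centered homogeneous polynomial in $Z$, then $\langle DQ,g\rangle=0$, provided under (LRD) that $\mathbb Eh_Q'(Z_0)=\mathbb E[Z_0h_Q(Z_0)]=0$.

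**Step 2: $g$ depends only on $Z_0$.** Let $R=\prod_{l=1}^q(Z_{j_l}^{r_l}-\mu_{r_l})$ be elementary, with $q\ge2$. For large $k$, the polynomial
$$Q_k=\prod_{l=1}^q\big(Z_{j_l}^{r_l}-Z_{-lk}^{r_l}\big)$$
is homogeneous and centered, and $h_{Q_k}=0$. The difference $Q_k-R$ is a signed sum of boundedly many elementary products whose supports have diameter tending to infinity. So $DQ_k\to DR$ weakly, and $(*)$ gives $g\perp DR$. Hence $g$ is a function of $Z_0$.

**Step 3: polynomials in $Z_0$.** A polynomial $h$ with $\mathbb Eh(Z_0)=\mathbb E[Z_0h'(Z_0)]=0$ is a linear combination of the $h_k$ in (15). Each $h_k$ equals $h_Q$ for a centered homogeneous polynomial, namely
$$Q=Z_0^k\quad\text{if }\mu_k=0,\qquad Q=\frac{Z_0^kZ_1^k-\mu_k^2Z_1^2\cdots Z_k^2}{2\mu_k}\quad\text{otherwise.}$$
Under (SRD), $(*)$ finishes the proof.

Under (LRD), we first equalize degrees. If $\mu_q\ne0$, multiplying a centered $Q$ by $Z_j^q/\mu_q$ with a new index $j$ raises its degree by $q$ and leaves $h_Q$ unchanged. This is always possible with $q=2$. If some odd moment is nonzero, then $h=h_Q$ for a single centered homogeneous $Q$, and $(*)$ applies.

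If all odd moments vanish, the even and odd parts of $h$ satisfy the four constraints separately. Each part involves degrees of one parity only, so the same argument applies to each. ∎

## E Auxiliary results

By Assumption 1, $|\varphi(x)|\le e^{-c(1\wedge x^2)}$ and $\varphi\in L^2$. Hence $\int|\varphi|^N\le CN^{-1/2}$ for $N\ge2$. If $|\mathcal J|\ge cn$ and $|y_j|\ge cn^d$ for $j\in\mathcal J$, Hölder's inequality gives, for arbitrary real $z_j$,
$$\int\prod_{j\in\mathcal J}|\varphi(y_jx+z_j)|^{1/2}dx\le Cn^{-H}.\tag{22}$$

**Lemma 3.** *Let $\Lambda_0,\dots,\Lambda_q$ be real linear forms in the innovations with bounded norms. Then, for all $s,t,\lambda$,*
$$\big|\mathbb E[\Lambda_1\cdots\Lambda_q\,e^{\mathrm i\Lambda_0+\mathrm i\lambda(\xi_t-\xi_s)}]\big|\le C\mathcal E_{|t-s|}(\lambda).$$

*Proof.* We have $|\mathbb E[Z_0e^{\mathrm ixZ_0}]|\le1\wedge|x|$. So, for real $x$ and small complex $z$,
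$$|\mathbb Ee^{(\mathrm ix+z)Z_0}|\le|\varphi(x)|+|z|(1\wedge|x|)+C|z|^2\le e^{-c(1\wedge x^2)+C|z|^2}.$$
Multiplying these bounds and applying Cauchy's formula to $\zeta\mapsto\mathbb E\exp(\sum_{l=1}^q\zeta_l\Lambda_l+\mathrm i\sum_jx_jZ_j)$ gives
$$\big|\mathbb E[\Lambda_1\cdots\Lambda_qe^{\mathrm i\sum_jx_jZ_j}]\big|\le C\exp\Big(-c\sum_j(1\wedge x_j^2)\Big).$$
This holds first for finitely many innovations, and then in general by passage to the limit. Finally use $1\wedge(x+y)^2\ge\frac12(1\wedge x^2)-y^2$ to remove $\Lambda_0$, and apply (7) to the indices between $s$ and $t$. ∎

**Lemma 4.** *If $Q$ is a centered polynomial in finitely many $Y_t$, then $\mathbb E|\sum_{t\in I}e^{\mathrm i\lambda\xi_t}T^tQ|^2\le C|I|$ for all $\lambda$ and all finite intervals $I\subset\mathbb Z$.*

*Proof.* By Minkowski's inequality, it suffices to prove this uniformly over elementary products $R$ of bounded degree. For all but boundedly many lags $k=t-s\geq0$, the supports of $T^sR$ and $T^tR$ are disjoint. In that case $\mathbb E[T^sR\,T^tR\,e^{\mathrm i\lambda(\xi_t-\xi_s)}]$ factorizes over the innovations.

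At least two of the factors contain a centered variable. By (7), each of them is at most $C(1\wedge|\lambda|k^d)$ in modulus. The factors outside the supports give $C\mathcal E_k(\lambda)$. Finally, $\sum_{k\ge1}(1\wedge\lambda^2k^{2d})\mathcal E_k(\lambda)$ is bounded uniformly in $\lambda$. ∎

**Lemma 5.** *Fix $\epsilon>0$. Let $t_0\ge0$, let $I$ be a set of integers in $[t_0+\epsilon n,n]$, and let $G$ be an $\mathcal F_{t_0}$-measurable random function in $L^2(\mathbb R)$. Then*
$$\mathbb E\Big[\Big|\sum_{s\in I}G(\xi_s)\Big|^2\,\Big|\,\mathcal F_{t_0}\Big]\le CL\int|\widehat G|^2\kappa.$$

*Proof.* Given $\mathcal F_{t_0}$, the function $G$ is fixed and each $\xi_s$ has a bounded density. Both sides are thus continuous in $G\in L^2$, and we may assume that $G$ is a Schwartz function.

For $s\le s'$ in $I$, put $k=s'-s$ and
$$\chi(x,x')=\big|\mathbb E[e^{\mathrm ix\xi_s-\mathrm ix'\xi_{s'}}|\mathcal F_{t_0}]\big|=\prod_{j>t_0}|\varphi(xb_{s-j}-x'b_{s'-j})|.$$
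Let $\mathcal J=\{j:\epsilon n/2\le s-j<\epsilon n\}$. For $j\in\mathcal J$, both $|b_{s-j}|$ and $|b_{s'-j}|$ are of order $n^d$.

The factors with $j>s$ have product at most $C\mathcal E_k(x')$. If $|x'|\le c'|x|$ with $c'$ small, the square roots of the factors in $\mathcal J$ have product at most $\mathcal E_n(x)\le\mathcal E_k(x)$. Otherwise $\mathcal E_k(x')\le\mathcal E_k(x)$, after decreasing the constant on the right. In both cases,
$$\chi(x,x')\le C\min\big(\mathcal E_k(x),\mathcal E_k(x')\big)\prod_{j\in\mathcal J}|\varphi(xb_{s-j}-x'b_{s'-j})|^{1/2}.$$
Use Fourier inversion, the inequality $2|\widehat G(x)\widehat G(x')|\le|\widehat G(x)|^2+|\widehat G(x')|^2$, and (22) in the remaining variable. This gives
$$\big|\mathbb E[G(\xi_s)\overline{G(\xi_{s'})}|\mathcal F_{t_0}]\big|\le Cn^{-H}\int|\widehat G|^2\mathcal E_k.$$
Summing over $s$ and $k$ proves the lemma. ∎

**Lemma 6.** *The bounds (9) hold, with constants that depend on $F$ only through $|F|$.*

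*Proof.* Suppose all gaps are at least $\epsilon n$, and put $\mathcal J_l=\{j\notin F:\epsilon n/2\le s_l-j<\epsilon n\}$. For $j\in\mathcal J_l$,
$$\theta_j=-\sum_{l'\ge l}\omega_{l'}b_{s_{l'}-j},$$
and all these coefficients have modulus of order $n^d$.

Choose $l$ to maximize $N^l|\omega_l|$, where $N$ is a large constant. Then $|\omega_{l'}|\le|\omega_l|/N$ for $l'>l$, and $|\omega_l|\ge c|\omega|$. So $|\theta_j|\ge cn^d|\omega|$ on $\mathcal J_l$. Therefore
$$\Delta_F(\omega)\le\mathcal E_n(|\omega|)\prod_{l=1}^p\prod_{j\in\mathcal J_l}|\varphi(\theta_j)|^{1/2}.$$
Integrate the double product successively in $\omega_1,\dots,\omega_p$. By (22), the result is at most $Cn^{-pH}$. Since $\mathcal E_n(x)=e^{-c\min(n,\,n^{2H}x^2)}$, both bounds follow. ∎
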